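# Near-Optimal Nonlinear Explanations from Gradient Samples, on Gaussian Space and the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned coordinate map $\phi$ acquires a meaning when it can be written as $h(q_1,\dots,q_s)$, with features $q_a$ built from a dictionary of known functions. We allow arbitrary linear combinations of dictionary functions as features, which makes the search non-convex. We treat two settings: standard Gaussian data in $\mathbb R^d$ with the monomials of degree at most $k$, and uniform data on the $d$-torus with the products of at most $k$ sines and cosines of distinct angles. For every normalized Lipschitz $\phi$, a spectral algorithm on gradient samples reduces the span of the dictionary to a subspace of dimension bounded independently of $d$. Searching this subspace gives $s$ features that explain $\phi$ within $\varepsilon$ of the best $s$ normalized features with an $L$-Lipschitz link $h$. We assume neither incoherence nor the existence of an exact explanation. With all parameters but $d$ fixed, the method takes time $d^{O(k)}$ and $O(d^{k-1}\log d)$ samples. This sample size is optimal up to the logarithm.

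---

Dimension reduction summarizes a system by a few coordinates, but it does not say what they measure. Koelle, Zhang, Meilă and Chen (2018) turned this question into a regression problem. Given a dictionary of meaningful functions, they look for a small subset of which the learned coordinates $\phi$ are an unknown smooth function. The chain rule makes this relation linear in the gradients, and their algorithm, ManifoldLasso, selects the subset by Group Lasso.

Consider, however, a molecule with many torsion angles. A collective property, such as how far the chain has folded, need not depend on two or three torsions. It may instead depend on two or three weighted sums of thousands of dictionary terms. The explanation then has to be assembled from the dictionary, and the unknown is a subspace rather than a subset. Gradient methods for this task lead to a non-convex problem (Bigoni et al., 2022; Nouy and Pasco, 2025).

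This paper finds a globally near-optimal explanation in two models: Gaussian data with a polynomial dictionary, and uniformly distributed angles with a trigonometric dictionary. Both dictionaries have order $d^k$ elements. Our main result, Theorem 5, says that for a normalized Lipschitz $\phi$ almost all of their span can be discarded. Gradient samples determine a subspace of bounded dimension that contains near-optimal features for every bounded Lipschitz loss at once. For fixed $k$, this dimension is polynomial in the number of features and outputs, the Lipschitz constant of the loss, and the inverse accuracy.

Theorem 6 deduces an algorithm that returns exactly $s$ features and competes with all normalized features and $L$-Lipschitz links. Its last stage is an exhaustive search, whose cost is large but independent of $d$. Proposition 7 shows that its sample size has the optimal dependence on $d$, up to a logarithm. Corollary 8 gives a proper agnostic learner with queries for polynomial threshold functions under the Gaussian distribution.

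Section 1 states the problem, and Section 2 collects the background. Section 3 describes the algorithm, Section 4 discusses earlier work, and Section 5 contains the theory. Section 6 concludes. The main text gives the proofs for Gaussian data, and Appendix A adapts them to the torus.

## 1 Problem statement, assumptions and difficulties

Fix $k\ge1$. The data $\xi\in\mathcal M$ and the dictionary $\mathcal G$ follow one of two models.

- **(G)** $\xi$ is standard Gaussian in $\mathcal M=\mathbb R^d$, and $\mathcal G$ consists of the monomials of degree at most $k$.
- **(T)** $\xi$ is uniform on $\mathcal M=(\mathbb R/2\pi\mathbb Z)^d$, and $\mathcal G$ consists of the products of at most $k$ factors $\cos\xi_i$ or $\sin\xi_i$ with distinct $i$.

Let $V=\operatorname{span}\mathcal G$, which includes the constants. We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|f\|^2=\mathbb E|f(\xi)|^2$.

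The map to be explained is any Lipschitz $\phi:\mathcal M\to\mathbb R^m$, normalized so that $\|\phi\|\le1$ and its $d\times m$ gradient matrix satisfies $|\nabla\phi|\le1$. We observe $n$ independent copies of $(\xi,\phi(\xi),Y)$, where $Y$ is an estimate of the gradient with
$$|Y|\le1,\qquad \big|\mathbb E[Y\mid\xi]-\nabla\phi(\xi)\big|\le\tau .$$
Exact gradients have $\tau=0$. We will need the bias $\tau$ to be small, but the noise may be as large as the signal.

For $s\ge1$ and $L\ge1$, the benchmark is
$$\mathrm{opt}=\inf\big\{\|\phi-h\circ q\|:\ q\in V^s,\ \max_a\|q_a\|\le1,\ h:\mathbb R^s\to\mathbb R^m\text{ is }L\text{-Lipschitz}\big\}.\tag{1}$$
Given $\varepsilon\in(0,1]$, we seek $\hat q\in V^s$ and a link $\hat h$ with error at most $\mathrm{opt}+\varepsilon$.

Throughout, $N=2smL/\varepsilon$, and $C$ denotes constants that depend only on $k$ and may change between occurrences. Running times count arithmetic operations, with spectral decompositions at polynomial cost.

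**What can be identified.** The features themselves are not identifiable. For example, a function of $(\xi_1,q_2)$ is also a function of $(\xi_1,q_2+\xi_1^2)$. We therefore judge an explanation by its error.

**Why the obvious spectral methods fail.** The gradient covariance can miss nonlinear features. For $\phi=\sin|\xi|$ it is a multiple of the identity, although one quadratic explains $\phi$. Its natural lift to the dictionary, the form $g\mapsto\mathbb E(\nabla g\cdot\nabla\phi)^2$, has too many large eigenvalues. For $\phi=\xi_1$ it has order $d^{k-1}$ of them. The matrices of Section 3 avoid both problems.

## 2 Polynomials and the geometry of tensors

**Hermite expansions.** Let $\mathbb T_j=(\mathbb R^d)^{\otimes j}$. We call the $j$ index positions of a tensor its *legs*. Let $H_j(\xi)=(-1)^je^{|\xi|^2/2}\nabla^je^{-|\xi|^2/2}$ be the Hermite tensor, and put $I_j(T)=\langle T,H_j(\xi)\rangle$. This depends only on the symmetrization of $T$. Every element of $V$ equals $\sum_{l\le k}I_l(Q_l)$ for unique symmetric *coefficient tensors* $Q_l$.

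We use the following standard facts (Nourdin and Peccati, 2012, Chapter 2). Terms of different order are orthogonal, and
$$\|I_j(T)\|^2\le j!\,|T|^2,\quad\text{with equality for symmetric }T.\tag{2}$$
For symmetric $X\in\mathbb T_j$ and $Q\in\mathbb T_l$, let $X\otimes_tQ$ be their contraction along $t$ legs, and let $c_t=t!\binom jt\binom lt$. Then
$$I_j(X)I_l(Q)=\sum_{t=0}^{\min(j,l)}c_t\,I_{j+l-2t}(X\otimes_tQ),\qquad \nabla I_j(X)\cdot\nabla I_l(Q)=\sum_{t=0}^{\min(j,l)}t\,c_t\,I_{j+l-2t}(X\otimes_tQ).\tag{3}$$
If $\psi=I_j(X)$ and $G$ is locally Lipschitz with a gradient of polynomial growth, then
$$j\,\mathbb E[\psi G]=\mathbb E[\nabla\psi\cdot\nabla G].\tag{4}$$
Hence the Sobolev inner product $\langle f,g\rangle_1=\mathbb E[fg+\nabla f\cdot\nabla g]$ is $l+1$ times the $L^2$ product on terms of order $l$.

**Flattenings and slices.** For a set $S$ of legs, the $S$-*flattening* of $T$ is the matrix whose rows are indexed by the legs in $S$. Denote its operator norm by $|T|_S$. The *split norm* $|T|_\times$ is the maximum of $|T|_S$ over proper nonempty $S$, and is $0$ for $j=1$. It is the largest inner product of $T$ with a product of two unit tensors of lower order. Clearly
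$$|X\otimes_tQ|\le|X|_\times|Q|\qquad(1\le t<j).\tag{5}$$

A *slice* of $T$ on a nonempty set $S$ is obtained by contracting the other legs with a tensor of norm at most $1$. Thus $T$ is a slice of itself, and a slice of a slice is a slice. If $U$ is a slice of $T$ on $S$, then
$$|U|_{S'}\le|T|_{S'}\qquad(\emptyset\ne S'\subseteq S).\tag{6}$$
For any tensors $U$ on $S$ and $W$ on its complement, and any $S'$,
$$|U\otimes W|_{S'}=|U|_{S'\cap S}\,|W|_{S'\setminus S}.\tag{7}$$

**Distance to a tensor algebra.** Given a list $\mathcal F$ of tensors, let $\mathcal A_j\subseteq\mathbb T_j$ be the span of all tensor products of members of $\mathcal F$ with total order $j$, with the legs in any arrangement. Put $\mathcal A_0=\mathbb R$.

Let $\delta(T)$ be the supremum, over all slices of $T$, of the distance to the space $\mathcal A_i$ of the same order. Let $\delta^\circ(T)$ be this supremum over slices of order less than that of $T$, and $0$ if there are none. Both are seminorms, and
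$$\delta(U\otimes W)\le\delta(U)|W|+|U|\,\delta(W).\tag{8}$$
To see this, write a slice of $U\otimes W$ as a matrix $AZB^\top$, where $A,B$ are flattenings of $U,W$ and $|Z|\le1$. Let $P,P'$ project onto the spaces $\mathcal A_i$ of the retained legs. Then $\|(I-P)A\|_{\rm op}\le\delta(U)$ and $\|(I-P')B\|_{\rm op}\le\delta(W)$. Comparing the slice with $PAZB^\top P'$ gives (8).

## 3 The GradientSpan algorithm

### 3.1 Overview

Flatten $H_{2j-2}(\xi)$ into a symmetric $d^{j-1}\times d^{j-1}$ matrix, with $H_0=1$. Define
$$K_j=\mathbb E\big[\,YY^\top\otimes H_{2j-2}(\xi)\,\big],$$
regarded as a quadratic form on the symmetric tensors of order $j$. If $X_\alpha$ denotes $X$ with its first index fixed to $\alpha$, then
$$\langle X,K_jX\rangle=\mathbb E\sum_{\alpha,\beta}(YY^\top)_{\alpha\beta}\,I_{2j-2}(X_\alpha\otimes X_\beta).\tag{9}$$
The matrix $K_1$ is the usual gradient covariance. For $j\ge2$, $K_j$ is obtained from the lifted form of Section 1 by dropping the lower order terms of the product formula (3). This makes its Frobenius norm bounded independently of $d$.

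> **GradientSpan** (samples of $(\xi,Y)$, degree $k$, rank $r$)
>
> 1. For $j=1,\dots,k$, compute the sample average $\hat K_j$ of the matrix defining $K_j$.
> 2. Put into a list $\mathcal F$ orthonormal eigenvectors for the $r$ largest eigenvalues of each $\hat K_j$.
> 3. For each of these eigenvectors, of order $j$, and each $1\le i<j$, add to $\mathcal F$ the $r$ leading left singular vectors of its $d^i\times d^{j-i}$ flattening.
> 4. **Output** $\hat V=\bigoplus_{j=0}^kI_j(\mathcal A_j)$.

When fewer than $r$ vectors are available, all are taken.

### 3.2 Computation and tuning

The list has at most $Cr^2$ members, so $\dim\hat V\le Cr^{2k}$. The cost is polynomial in $n$, $d^k$ and $r^k$. The rank $r$ is the only parameter, and neither the link nor the values of $\phi$ are used. A second stage, specified in the proof of Theorem 6, searches $\hat V^s$ and a grid of links on fresh samples.

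## 4 Related work

The problem of explaining coordinates through a dictionary, and the use of gradients to bypass the link, come from Koelle et al. (2018). Their recovery theorem requires incoherent gradients, a condition they report to fail on their molecular data. Zhang, Koelle and Meilă (2023), Otto and Rowley (2021), and Grande and Meilă (2026) also select functions from a dictionary. These methods apply to general manifolds and return subsets. We treat two specific distributions and optimize over the whole span, so our guarantee is of a different kind.

The case $k=1$ is the classical gradient covariance, or active subspace, method (Samarov, 1993; Constantine et al., 2014). Bigoni et al. (2022) extend it to features in the span of a dictionary and minimize a Poincaré-type bound by a quasi-Newton method. Nouy and Pasco (2025) and Pasco and Nouy (2026) replace this non-convex objective by tractable surrogates. To our knowledge, no earlier method is guaranteed to approach (1) for $k\ge2$ in time whose exponent in $d$ depends only on $k$.

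Polynomial features have also been learned from function values alone (Wang et al., 2024; Fu et al., 2025), including by spectral methods on Hermite moments (Tabanelli et al., 2026). These works assume an exact model, delocalized features, and a link with suitable low order Hermite coefficients. Without gradients, some condition on the link is needed for statistical query algorithms to have a fixed exponent in $d$, even for one linear feature (Damian et al., 2024).

The closest guarantee to ours is that of Diakonikolas et al. (2024). They estimate gradients of a smoothed label by queries, and agnostically learn functions of a few *linear* features. Corollary 8 uses their smoothing reduction. Polynomial features can depend on all $d$ directions, which is the difficulty addressed here.

Smallness of the split norm is the eigenregularity of De and Servedio (2014). Its connection with approximate independence is known (Nourdin and Rosiński, 2014). The decompositions of Kane (2012) and of De and Servedio express a polynomial entirely through well-behaved ones, with very fast growing bounds. Lemma 1 is closer in spirit to weak regularity (Frieze and Kannan, 1999). It asks for less and has polynomial bounds. It suffices because Lemma 3 tests an optimal explanation against one polynomial at a time.

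## 5 Theoretical results

The argument has three steps. If a tensor lies far from the algebra $\mathcal A$ while its lower order slices lie close to it, a tensor $X$ of small split norm witnesses this. An optimal explanation can depend on such an $X$ only if $\phi$ does. Finally, the dependence of $\phi$ on such an $X$ is measured by $K_j$.

### 5.1 Separating a tensor from an algebra

**Lemma 1.** *Let $1\le j\le k$ and $0<\theta\le\frac12$. Consider at most $1/\theta$ tensors $T^a\in\mathbb T_j$ of norm at most $1$. There are decompositions $T^a=R^a+B^a$ such that, for all $a,b$,*
$$|R^a|\le1,\qquad|R^a|_\times\le\theta,\qquad|\langle R^a,B^b\rangle|\le\theta,\qquad\delta(B^a)\le\theta^{-C}\max_c\delta^\circ(T^c).$$

**Proof.** For $j=1$ take $R^a=T^a$. Otherwise, list the proper nonempty sets of legs as $S_1,\dots,S_J$, in order of nondecreasing size. Put $\theta_J=\theta$ and $\theta_{t-1}=\theta_t^{k+11}$.

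Start from $T_1^a=T^a$. At step $u$, place the $S_u$-flattenings of all the $T_u^a$ side by side. Let $\Pi_u$ act on the legs $S_u$ by projecting onto the left singular vectors $U$ of this matrix with singular value greater than $\theta_u$. Set
$$T_{u+1}^a=T_u^a-\Pi_uT_u^a,\qquad\text{where}\quad\Pi_uT_u^a=\sum_UU\otimes W_U^a .\tag{10}$$
Norms do not increase, so the sum has at most $\theta_u^{-3}$ terms. Each $W_U^a$ is a slice of $T_u^a$. Each $U$ has norm $1$, and equals $\theta_u^{-1}$ times a sum of at most $\theta_u^{-1}$ slices of the tensors $T_u^b$.

Define $R^a=T_{J+1}^a$ and $B^a=\sum_u\Pi_uT_u^a$. We will use
$$1+\theta_u^{-3}(\theta_u^{-2}+1)\le\theta_u^{-7},\qquad\prod_{u\ge t}\theta_u^{-7}\le\theta_t^{-8}.$$

*Distance to the algebra.* Let $x_u=\max_a\delta^\circ(T_u^a)$. In (10) we have $\delta(U)\le\theta_u^{-2}x_u$ and $\delta(W_U^a)\le x_u$. By (8), both $\delta(\Pi_uT_u^a)$ and $x_{u+1}$ are at most $\theta_u^{-7}x_u$. Hence $\delta(B^a)\le J\theta_1^{-8}x_1\le\theta^{-C}x_1$.

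*Split norm.* Let $\omega_t(u)=\max\{|T_u^a|_{S_v}:v\le t,\text{ all }a\}$, with $\omega_0=0$. For $v\le t$, one of $S_v\cap S_u$ and $S_v\setminus S_u$ is a nonempty subset of $S_v$, and so occurs among $S_1,\dots,S_v$. By (6) and (7), each term of (10) has $S_v$-norm at most $\theta_u^{-2}\omega_t(u)$. Therefore
$$\omega_t(u+1)\le\theta_u^{-7}\omega_t(u).\tag{11}$$
By construction $|T_{t+1}^a|_{S_t}\le\theta_t$. Since $\theta_t^{-7}\theta_{t-1}\le\theta_t$, induction gives $\omega_t(t+1)\le\theta_t$. The case $t=J$ says that $|R^a|_\times\le\theta$.

*Orthogonality.* Fix $t$, and for $u>t$ let
$$e(u)=\max\Big\{\max_a|\Pi_tT_u^a|,\ \theta_t^{-2}\omega_{t-1}(u)\Big\}.$$
We claim that each term of (10) satisfies $|\Pi_t(U\otimes W)|\le\theta_u^{-2}e(u)$.

If $S_t\subseteq S_u$ or $S_t\cap S_u=\emptyset$, then $\Pi_t$ acts on only one factor and commutes with the slicing that produced it. The claim follows.

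Otherwise $S_t\cap S_u$ is a proper nonempty subset of $S_t$. Then (6) and (7) give $|U\otimes W|_{S_t}\le\theta_u^{-2}\omega_{t-1}(u)$. The claim follows because $\Pi_t$ has rank at most $\theta_t^{-4}$ on the legs $S_t$.

Together with (11), the claim gives $e(u+1)\le\theta_u^{-7}e(u)$. Since $\Pi_tT_{t+1}^a=0$, we have $e(t+1)\le\theta_t^{-2}\theta_t^{-7}\theta_{t-1}$. Thus $|\Pi_tR^a|\le\theta_t^{-10}\theta_{t-1}\le\theta^{k+1}$. Finally,
$$|\langle R^a,B^b\rangle|\le\sum_t|\Pi_tR^a|\le2^k\theta^{k+1}\le\theta.\qquad\blacksquare$$

**Lemma 2.** *There is $C_1=C_1(k)\ge1$ with the following property. Let $1\le j\le k$, $0<\theta\le\frac12$ and $\nu\le1/\theta$. Let $T,E_1,\dots,E_\nu\in\mathbb T_j$ be symmetric, with norm at most $1$ and $\delta^\circ$ at most $\theta^{C_1}$. Suppose that all $E_a\in\mathcal A_j$. Then there is a symmetric $X$ with*
$$|X|\le1,\qquad|X|_\times\le\theta,\qquad\max_a|\langle X,E_a\rangle|\le\theta,\qquad\operatorname{dist}(T,\mathcal A_j)^2\le2\langle X,T\rangle+\theta.$$

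**Proof.** Apply Lemma 1 with parameter $\theta^8$ to $T^0=T$ and $T^a=E_a$. Let $X=R^0-\sum_{a\ge1}c_aR^a$, where $c$ minimizes $|X|^2+\theta^4|c|^2$. Comparison with $c=0$ gives $|X|\le1$ and $|c|\le\theta^{-2}$, so $1+\sum_a|c_a|\le\theta^{-4}$. It follows that $|X|_\times\le\theta^4$ and $|\langle X,B^b\rangle|\le\theta^4$ for all $b$.

The normal equations read $\langle X,R^a\rangle=\theta^4c_a$ for $a\ge1$. They imply
$$|\langle X,E_a\rangle|\le\theta^2+\theta^4\le\theta,\qquad\langle X,T\rangle\ge\langle X,R^0\rangle-\theta^4\ge|X|^2-\theta^4.$$
Now $T=X+B^0+\sum_ac_a(E_a-B^a)$. For $C_1$ large enough, the last bound of Lemma 1 gives $\operatorname{dist}(T,\mathcal A_j)\le|X|+\theta^2$. Hence the squared distance is at most $2\langle X,T\rangle+4\theta^4\le2\langle X,T\rangle+\theta$.

Symmetrizing $X$ increases neither norm, and preserves its inner products with symmetric tensors. $\blacksquare$

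### 5.2 Functional dependency of an optimal explanation

**Lemma 3.** *Let $\ell(v,z)$ be a smooth function $\mathbb R^m\times\mathbb R^s\to[0,1]$ whose first and second derivatives have operator norm at most $M$. For $0<\lambda\le1$, let $q$ minimize*
$$F(q)=\mathbb E\,\ell(\phi,q)+\lambda\|q\|_1^2$$
*over $V^s$. Then $\|q\|\le\lambda^{-1/2}$. Moreover, let $X\in\mathbb T_j$ be symmetric with $|X|\le1$ and $1\le j\le k$, and put $\psi=I_j(X)$. Every coefficient tensor $Q$ of $q$ of order at least $j$ satisfies*
$$|X\otimes_jQ|^2\le CM\lambda^{-2}\big(|X|_\times+\|\nabla\phi^\top\nabla\psi\|\big).$$

**Proof.** A minimizer exists by coercivity, and $F(q)\le F(0)\le1$ gives the first claim.

Put $\partial f=j^{-1}\nabla\psi\cdot\nabla f$. For symmetric $P$ of order $l$, define
$$A_+I_l(P)=I_{l+j}(X\otimes P),\qquad A_-I_l(P)=\frac{l!}{(l-j)!}\,I_{l-j}(X\otimes_jP),$$
with $A_-I_l(P)=0$ if $l<j$. By (2), these operators are adjoint in $L^2$. They are the terms $t=0$ and $t=j$ of (3). The other terms are controlled by (5), so for $f\in V$,
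$$\|\partial f-A_-f\|+\|\psi f-\partial f-A_+f\|\le C|X|_\times\|f\|.\tag{12}$$

Let $u=A_-q$, taken componentwise. Then $\|u\|\le C\lambda^{-1/2}$, and both $u$ and $A_+u$ lie in $V^s$. The first and second order conditions for a minimum give
$$\mathbb E[\nabla_z\ell\cdot A_+u]=-2\lambda\langle q,A_+u\rangle_1,\qquad\mathbb E\,\nabla_z^2\ell[u,u]\ge-2\lambda\|u\|_1^2,\tag{13}$$
where the derivatives of $\ell$ are evaluated at $(\phi,q)$.

Apply (4) to $G=\nabla_z\ell(\phi,q)\cdot u$. By the chain rule,
$$\mathbb E\big[\nabla_z\ell\cdot(\psi u-\partial u)\big]=\mathbb E\,\nabla_z^2\ell[u,\partial q]+\mathbb E\,\nabla_v\nabla_z\ell[\partial\phi,u].$$
Use (12) to replace $\psi u-\partial u$ by $A_+u$, and $\partial q$ by $u$. Then (13) and the Cauchy–Schwarz inequality give
$$2\lambda\big(\langle q,A_+u\rangle_1-\|u\|_1^2\big)\le CM\lambda^{-1}\big(|X|_\times+\|\partial\phi\|\big).$$
If $q^{(l)}$ is the part of $q$ of order $l$, the bracket on the left equals
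$$\sum_{l\ge j}\big[(l+1)-(l-j+1)\big]\,\|A_-q^{(l)}\|^2=j\|u\|^2.$$
Since $|X\otimes_jQ|\le\|u\|$ by (2), the lemma follows. $\blacksquare$

The intuition is that a polynomial $\psi$ of small split norm behaves like one more Gaussian coordinate. If $\phi$ ignores that coordinate, freezing it at a random value leaves the average loss unchanged and lowers the penalty. The proof carries this out infinitesimally.

### 5.3 Recovery from samples

**Lemma 4.** *Let $1\le j\le k$.*

1. *The Frobenius norm of $K_j$ is at most $C$.*
2. *If $X\in\mathbb T_j$ is symmetric, $|X|\le1$ and $\psi=I_j(X)$, then*
$$\|\nabla\phi^\top\nabla\psi\|^2\le2j^2\langle X,K_jX\rangle+C\big(|X|_\times+\tau^2\big).$$
3. *If $n\ge Cr^2d^{k-1}\log(2d)$, then with probability at least $0.95$ we have $\|\hat K_j-K_j\|_{\rm op}\le1/r$ for all $j\le k$.*

**Proof.** (1) Let $Z$ be a tensor of order $2j$. By $|YY^\top|\le1$, Cauchy–Schwarz and (2),
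$$\mathbb E\sum_{\alpha,\beta}(YY^\top)_{\alpha\beta}\,I_{2j-2}(Z_{\alpha\beta})\le C|Z|.$$

(2) We have $\partial_\alpha\psi=jI_{j-1}(X_\alpha)$. By (3), the difference between $I_{j-1}(X_\alpha)I_{j-1}(X_\beta)$ and $I_{2j-2}(X_\alpha\otimes X_\beta)$ consists of contractions with $1\le t<j$. By (5),
$$\sum_{\alpha,\beta}|X_\alpha\otimes_tX_\beta|^2=|X\otimes_tX|^2\le|X|_\times^2.$$
Hence (9) gives $\mathbb E|Y^\top\nabla\psi|^2\le j^2\langle X,K_jX\rangle+C|X|_\times$. By Jensen's inequality conditional on $\xi$, we also have $\|\nabla\phi^\top\nabla\psi\|^2\le2\mathbb E|Y^\top\nabla\psi|^2+C\tau^2$.

(3) For independent centered symmetric $D\times D$ matrices $Z_i$, Theorem I of Tropp (2016) gives
$$\mathbb E\Big\|\sum_iZ_i\Big\|_{\rm op}\le C\Big(\log(2D)\Big\|\sum_i\mathbb EZ_i^2\Big\|_{\rm op}\Big)^{1/2}+C\log(2D)\Big(\mathbb E\max_i\|Z_i\|_{\rm op}^2\Big)^{1/2}.$$
Let $H$ be the flattening of $H_{2j-2}(\xi)$, and let $W=YY^\top\otimes H$. Then $W^2\preceq I\otimes H^2$. For a unit tensor $U$ of order $j-1$, applying (2) to each coordinate of $HU$ gives $\mathbb E|HU|^2\le Cd^{j-1}$. Also $\|W\|_{\rm op}\le|H|\le C(d+|\xi|^2)^{j-1}$. Consequently
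$$\mathbb E\|\hat K_j-K_j\|_{\rm op}\le C\sqrt{\frac{d^{k-1}\log(2d)}n}+C\,\frac{(d+\log n)^{k-1}\log(2d)}n .$$
For $n=b\,d^{k-1}\log(2d)$ with $b\ge1$, this is at most $Cb^{-1/2}$. Markov's inequality and a union bound over $j$ finish the proof. $\blacksquare$

We can now state the main result.

**Theorem 5 (Reduction of the dictionary).** *Assume model (G) or (T), with $\phi$ and $Y$ as in Section 1. There is $C=C(k)$ such that the following holds whenever*
$$r\ge N^C,\qquad\tau\le1/r,\qquad n\ge Cr^2d^{k-1}\log(2d).$$
*The output $\hat V\subseteq V$ of GradientSpan has dimension at most $Cr^{2k}$. With probability at least $0.95$, for every $L$-Lipschitz loss $\ell:\mathbb R^m\times\mathbb R^s\to[0,1]$ and every $q\in V^s$ with $\max_a\|q_a\|\le1$, there is $q'\in\hat V^s$ with*
$$\mathbb E\,\ell(\phi,q')\le\mathbb E\,\ell(\phi,q)+\varepsilon,\qquad\|q'\|^2\le4(k+1)s/\varepsilon .$$

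**Proof.** We treat model (G); see Appendix A for (T). Work on the event of Lemma 4(3), which does not depend on $\ell$ or $q$.

Convolving $\ell$ with a Gaussian of width $\varepsilon/(8L\sqrt{m+s})$ changes it by at most $\varepsilon/8$ and makes its first two derivatives at most $N^C$. Let $q^*$ be the minimizer of Lemma 3 for this smoothed loss, with $\lambda=\varepsilon/(4(k+1)s)$. Since $\lambda\|q\|_1^2\le\varepsilon/4$,
$$\mathbb E\,\ell(\phi,q^*)\le\mathbb E\,\ell(\phi,q)+\varepsilon/2.$$
We take $q'$ to be the orthogonal projection of $q^*$ onto $\hat V^s$. It remains to show that $\|q^*-q'\|\le\varepsilon/(2L)$.

The tensors $\sqrt\lambda\,Q$, where $Q$ is a coefficient tensor of $q^*$, have norm at most $1$. Let $D_j$ be the supremum of the distance to the algebra $\mathcal A$ over all their slices of order at most $j$, with $D_0=0$. We claim that, for $0<\theta\le\frac12$,
$$r\ge\theta^{-2C_1}\ \text{ and }\ D_{j-1}\le\theta^{C_1}\quad\Longrightarrow\quad D_j\le N^{C_2}\theta^{1/16},\tag{14}$$
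where $C_2$ depends only on $k$.

Let $T$ be a slice of order $j$ of some $\sqrt\lambda\,Q$. It is symmetric, and $\delta^\circ(T)\le D_{j-1}$. Let $E_1,\dots,E_\nu$ be the $\nu=\lfloor1/\theta\rfloor$ leading eigenvectors of $\hat K_j$, or all of them if there are fewer. They lie in $\mathcal A_j$ by Step 2. A matrix of Frobenius norm $1$ has $(r+1)$-th singular value at most $r^{-1/2}$, so Step 3 gives $\delta^\circ(E_a)\le r^{-1/2}\le\theta^{C_1}$. Let $X$ be the tensor supplied by Lemma 2.

By Lemma 4(1) and Weyl's inequality, all eigenvalues of $\hat K_j$ are at most $C$, and those after the first $\nu$ are at most $C\sqrt\theta$. Therefore
$$\langle X,K_jX\rangle\le1/r+C\nu\theta^2+C\sqrt\theta\le C\sqrt\theta .$$
Lemma 4(2) gives $\|\nabla\phi^\top\nabla\psi\|\le C\theta^{1/4}$ for $\psi=I_j(X)$. Lemma 3 then gives
$$\langle X,T\rangle^2\le|X\otimes_jQ|^2\le N^C\theta^{1/4}.$$
The last inequality of Lemma 2 yields $\operatorname{dist}(T,\mathcal A_j)\le N^C\theta^{1/16}$, which proves (14).

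Each $Q$ is a slice of itself, so (2) gives $\|q^*-q'\|\le N^CD_k$. Choose $\theta_k$ so that the conclusion of (14) makes this at most $\varepsilon/(2L)$. Then choose $\theta_{k-1},\dots,\theta_1$ in turn, with $N^{C_2}\theta_{j-1}^{1/16}\le\theta_j^{C_1}$. All of them can be taken at least $N^{-C}$. For $r\ge N^C$ we may apply (14) for $j=1,\dots,k$, and the theorem follows. $\blacksquare$

**Theorem 6 (Near-optimal explanation).** *Assume model (G) or (T), with $\phi$ and $Y$ as in Section 1. There is $C=C(k)$ such that, if $\tau\le N^{-C}$, an algorithm using*
$$n=\big\lceil N^Cd^{k-1}\log(2d)+N^{Cs}\big\rceil$$
*samples and time $\operatorname{poly}(n,d^k)+\exp(N^{Cs})$ returns $\hat q\in V^s$ and a Lipschitz link $\hat h$ that satisfy, with probability at least $0.9$,*
$$\|\phi-\hat h\circ\hat q\|\le\mathrm{opt}+\varepsilon .$$

The number of features is exactly $s$. Their norms and the Lipschitz constant of $\hat h$ may exceed those in (1).

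**Proof.** The Poincaré inequality applied to $|\phi|^2$ gives $\mathbb E|\phi|^4\le5$. Let $\pi$ project $\mathbb R^m$ onto the ball of radius $\rho=24/\varepsilon$. Then $\|\phi-\pi\phi\|\le\sqrt5/\rho\le\varepsilon/8$.

Take a pair $(q,h)$ admissible in (1) with error at most $\mathrm{opt}+\varepsilon/8$. Apply Theorem 5 to the loss $|\pi v-\pi h(z)|^2/(4\rho^2)$, with accuracy $(\varepsilon/8)^2/(4\rho^2)$. With probability $0.95$ we obtain a space $\hat V$ of dimension at most $N^C$, and $q'\in\hat V^s$ of norm at most $\Lambda=N^C$, such that
$$\|\pi\phi-\pi h(q')\|\le\mathrm{opt}+2\varepsilon/8 .$$

The candidate features form an $\varepsilon/(8L)$-net of the ball of radius $\Lambda$ in $\hat V^s$. Each leaves the cube $[-b,b]^s$, where $b=32\rho\Lambda/\varepsilon$, with probability at most $\Lambda^2/b^2$.

The candidate links clip their argument to this cube and interpolate multilinearly on a grid. Their grid values come from a net of the ball of radius $\rho$. With both meshes equal to $N^{-C}$, some candidate is within $\varepsilon/16$ of $\pi h$ on the cube. The complement of the cube contributes at most $2\rho\Lambda/b=\varepsilon/16$ to the $L^2$ error. Thus some candidate pair is within $\mathrm{opt}+4\varepsilon/8$ of $\pi\phi$.

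There are at most $\exp(N^{Cs})$ pairs, and their squared losses against $\pi\phi$ are bounded by $4\rho^2$. By Hoeffding's inequality, $N^{Cs}$ fresh samples estimate all these losses to within $(\varepsilon/8)^2/2$, with probability $0.95$. The empirical minimizer is then within $\mathrm{opt}+5\varepsilon/8$ of $\pi\phi$, and so within $\mathrm{opt}+\varepsilon$ of $\phi$. Once a basis of $\hat V$ has been evaluated on the samples, the cost of the search does not involve $d$. $\blacksquare$

### 5.4 Optimality, and explanations from queries

A gradient carries $d$ numbers and a feature has order $d^k$ coefficients. The next result turns this count into a lower bound.

**Proposition 7.** *For each $k$ there are $c_k,\varepsilon_k>0$ such that the following holds in both models, for large $d$ and $s=m=L=1$. For any estimator $\hat f$ based on $n\le c_kd^{k-1}$ samples with exact values and gradients, there is a $\phi$ as in Section 1 such that $\|\phi-\hat f\|>\mathrm{opt}+\varepsilon_k$ with probability at least $\frac12$.*

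**Proof.** Let $p=\binom dk$ and $P(x)=p^{-1/2}\sum_{|S|=k}G_S\prod_{i\in S}x_i$, with independent standard Gaussian $G_S$. In model (G), let $x(\xi)$ be the projection of $\xi$ onto the ball of radius $2\sqrt d$, and put $q=P$. In model (T), let $x(\xi)=(\sqrt2\cos\xi_i)_i$, and put $q=P\circ x$. Set $\phi=c\,P\circ x$.

With probability tending to $1$, we have $\|q\|\le2$. By a union bound over a net, the $k$-linear form of $P$ is also at most $C\sqrt{d/p}$ on unit vectors. Then $|\nabla P|\le C$ on the ball, so $\phi$ satisfies the assumptions of Section 1 for a small $c=c(k)\le\frac12$.

In model (T), $\phi=cq$. In model (G), $|\phi-cq|\le c|q|\mathbf 1_{|\xi|>2\sqrt d}$, which tends to $0$ in $L^2$ because $\mathbb Eq^4\le C\|q\|^4$. The feature $q/2$ with the link $z\mapsto2cz$ therefore shows that $\mathrm{opt}=o(1)$.

The data reveal at most $n(d+1)\le p/2$ linear functionals of $G$. Given the data, $G$ is a known vector plus a standard Gaussian in a subspace of dimension at least $p/2$. Any estimate of $G$ thus has squared error at least $p/4$, with probability tending to $1$. Projecting $\hat f$ onto the orthonormal monomials of $q$ gives $\|\hat f-cq\|\ge c/2$. Averaging over $G$ proves the claim with $\varepsilon_k=c/4$. $\blacksquare$

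When the target can be evaluated at chosen points, it need not have gradients at all.

**Corollary 8.** *In model (G), let $y:\mathbb R^d\to\{\pm1\}$ be any measurable function, and let $\varepsilon\le\frac12$. With $\varepsilon^{-C}d^k\log(2d)$ evaluations of $y$ and time $(d/\varepsilon)^C+\exp(\varepsilon^{-C})$, one can find $\hat q\in V$ such that, with probability at least $0.9$,*
$$\mathbb P(y\ne\operatorname{sign}\hat q)\le\inf_{q\in V}\mathbb P(y\ne\operatorname{sign}q)+\varepsilon .$$

**Proof.** It suffices to achieve excess error $O(\varepsilon)$. Take $q$ within $\varepsilon$ of the infimum, with $\|q\|=1$. The inequality of Carbery and Wright (2001) states that $\mathbb P(|q|\le t)\le Ct^{1/k}$. Let $\sigma(z)$ be $z/t$ clipped to $[-1,1]$, with $t=(\varepsilon/C)^k$. Then $\mathbb E[y\sigma(q)]\ge\mathbb E[y\operatorname{sign}q]-\varepsilon$.

Put $\xi'=\sqrt{1-\beta^2}\,\xi+\beta\zeta$, with $\zeta$ an independent standard Gaussian, and let $\bar y(\xi)=\mathbb E[y(\xi')\mid\xi]$. The pair $(\xi,\xi')$ is exchangeable. So for $g\in V$ with $\|g\|^2\le4(k+1)/\varepsilon$,
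$$\big|\mathbb E[(y-\bar y)\sigma(g)]\big|\le t^{-1}\mathbb E|g(\xi)-g(\xi')|\le C\beta\|g\|/t\le\varepsilon\tag{15}$$
for a suitable $\beta=\varepsilon^C$.

The function $\phi=\beta\bar y$ has gradient $\sqrt{1-\beta^2}\,\mathbb E[y(\xi')\zeta\mid\xi]$, of norm at most $1$. Estimate this gradient by averaging over $dr^2$ evaluations, and project the result onto the unit ball. This produces $Y$ with $\tau\le1/r$.

Apply Theorem 5 to $\ell(v,z)=\frac12(1-\operatorname{clip}(v/\beta)\sigma(z))$, which is $\varepsilon^{-C}$-Lipschitz. By (15), we obtain $q'\in\hat V$ with $\mathbb E[y\sigma(q')]\ge\mathbb E[y\operatorname{sign}q]-O(\varepsilon)$. Since $\sigma(z)$ is the average of $\operatorname{sign}(z-u)$ over $u\in[-t,t]$, some $q'-u\in\hat V$ has excess error $O(\varepsilon)$.

The class $\operatorname{sign}\hat V$ consists of halfspaces in dimension $\varepsilon^{-C}$. Empirical risk minimization over it takes $\varepsilon^{-C}$ further evaluations and time $\exp(\varepsilon^{-C})$. $\blacksquare$

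By contrast, statistical query algorithms restricted to random examples need an exponent of $d$ that grows with $1/\varepsilon$ for this task (Diakonikolas et al., 2021).

## 6 Conclusion

In the two models studied here, gradients make it possible to search the entire span of a dictionary for an explanation, with a global guarantee. The features may be coherent, redundant or non-identifiable, and the target need not be an exact function of them. The dependence of the sample size on the dimension is optimal up to a logarithm.

The result has limits. The exponent $C(k)$ given by the proof is very large, the final search is exhaustive, and we have not tested the method on data. The features returned need not be sparse in the dictionary. The proof also uses the product structure of the data distribution, so the interacting Gibbs measures of real molecules remain open.

## Appendix A. The torus of torsion angles

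We prove Theorem 5 in model (T). The proof of Theorem 6 then applies unchanged, since the torus also has Poincaré constant $1$.

**Notation.** Let $e(\xi)\in\mathbb R^{2d}$ list the functions $\sqrt2\cos\xi_i$ and $\sqrt2\sin\xi_i$. Tensors are now taken over $\mathbb R^{2d}$. Write $\alpha\sim\beta$ when two indices belong to the same angle. Call a tensor *hollow* if it vanishes whenever two of its indices belong to the same angle, and let $O$ be the orthogonal projection onto hollow tensors.

Define $H_j=O(e^{\otimes j})$ and $I_j(T)=\langle T,H_j\rangle$. Coefficient tensors are symmetric and hollow. Inequality (2) holds, with equality for such tensors. Since $I_j(T)$ is an eigenfunction of $-\Delta$ with eigenvalue $j$, identity (4) also holds.

In Lemmas 3 and 4 we take $X$ hollow, and for $j=1$ we set $|X|_\times=\max_\alpha|X_\alpha|$. Then $\max_\alpha|X_\alpha|\le|X|_\times$ for every order.

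**The algorithm.** Replace $Y$ by the matrix $\tilde Y$ whose row $\alpha$, belonging to angle $i$, is $e_\alpha'(\xi_i)Y_i$. Thus $|\tilde Y|^2=2|Y|^2$. Regard $K_j$ as a form on symmetric hollow tensors. Also select the $r$ angles whose $2\times2$ diagonal blocks in $\hat K_1$ have the largest trace, and add their $2r$ basis vectors to $\mathcal F$.

**The product formula.** Expand $I_j(X)I_l(Q)$ for symmetric hollow $X,Q$. At each angle shared by the two factors, write $e_\alpha e_\beta=\mathbf 1_{\alpha=\beta}+Z_{\alpha\beta}$, where $Z_{\alpha\beta}$ is bounded and has mean zero. Taking the first summand at every shared angle gives exactly the right side of the first formula in (3).

The remainder $\mathrm{Rem}(X,Q)$ is a combination of products of bounded, mean-zero functions of distinct angles, each with at least one factor $Z$. Products on different sets of angles are orthogonal, and each set carries at most $C$ of them. Applying Cauchy–Schwarz to the contracted indices gives
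$$\|\mathrm{Rem}(X,Q)\|^2\le C\sum_{\alpha\sim\beta}|X_\alpha|^2|Q_\beta|^2\le C|X|_\times^2|Q|^2.\tag{16}$$
The Laplacian has norm at most $C$ on these remainders. By the identity $2\nabla f\cdot\nabla g=\Delta(fg)-f\Delta g-g\Delta f$, the second formula in (3) holds with the same error bound. So (12) holds, and with it Lemma 3.

**The gradient matrices.** We have $Y^\top\nabla\psi=j\sum_\alpha\tilde Y_\alpha I_{j-1}(X_\alpha)$. In Lemma 4(2), the additional error for $j\ge2$ is controlled by the first bound in (16):
$$\sum_{\gamma,\gamma'}\|\mathrm{Rem}(X_\gamma,X_{\gamma'})\|^2\le C\sum_{\alpha\sim\beta}|X_\alpha|^2|X_\beta|^2\le C|X|_\times^2 .$$
Parts (1) and (3) are proved as before, using $|H_{2j-2}|\le(2d)^{j-1}$.

**The induction for $j\ge2$.** In the proof of (14), the tensors $T$ and $E_a$ are hollow. We may therefore replace the tensor $X$ of Lemma 2 by $OX$ without changing its inner products with them.

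It remains to check that $|OX|_\times\le C|X|_\times$. The map $O$ is a product, over pairs of legs, of maps $I-P$, where $P$ keeps the entries in which the two legs share an angle. Assign independent random signs to the angles. Then $PX$ is the expectation of $X$ with these signs applied on both legs. Sign changes preserve all flattening norms, so $|PX|_\times\le|X|_\times$. Thus (14) holds for $j\ge2$.

**The case $j=1$.** It suffices to prove $D_1\le N^Cr^{-1/64}$, which starts the induction when $r\ge N^C$.

Fixing angle $i$ of $q^*$ at a uniformly random value gives a random element of $V^s$. On average this lowers $\|q^*\|_1^2$ by $\|\partial_iq^*\|^2$. By the Poincaré inequality on the circle, it raises the expected smoothed loss by at most $\sqrt2L\|\partial_i\phi\|$. Minimality of $q^*$ gives
$$\lambda\|\partial_iq^*\|^2\le\sqrt2\,L\,\|\partial_i\phi\|.\tag{17}$$

The matrices $K_1$ and $\hat K_1$ are positive semidefinite with trace at most $2$. For an unselected angle $i$, the diagonal block of $K_1$ therefore has trace $2\mathbb E|Y_i|^2\le4/r$. Hence $\|\partial_i\phi\|\le Cr^{-1/2}$.

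Let $T$ be a slice of order $1$ of some $\sqrt\lambda\,Q$, and let $X$ be its component orthogonal to $\mathcal A_1$. Then $X$ vanishes on the selected angles. It is also orthogonal to the $r$ leading eigenvectors of $\hat K_1$, so $\langle X,K_1X\rangle\le3/r$.

Write $X=X'+X''$, where $X'$ is the restriction of $X$ to the angles at which some $|X_\alpha|>r^{-1/8}$. There are at most $r^{1/4}$ such angles, and none is selected. Summing over them and using (17),
$$\langle X',T\rangle^2\le\sum_i\|\partial_iq^*\|^2\le N^Cr^{-1/4}.$$
Also $\langle X',K_1X'\rangle\le4r^{-3/4}$, so $\langle X'',K_1X''\rangle\le14r^{-3/4}$. Since $|X''|_\times\le r^{-1/8}$, Lemmas 4(2) and 3 give $\langle X'',T\rangle^2\le N^Cr^{-1/16}$. Therefore
$$\operatorname{dist}(T,\mathcal A_1)^2=\langle X,T\rangle\le N^Cr^{-1/32},$$
as required. $\blacksquare$
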